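# Locking periods of hybrid nonlinear oscillators under weak discontinuous forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth limit-cycle oscillator under weak periodic forcing is quasiperiodic for most forcing frequencies. We prove that hybrid oscillators can behave in the opposite way. We consider a linearly stable limit cycle with transversal switchings, in any finite dimension, driven by a piecewise smooth periodic signal of small amplitude $\epsilon$ whose frequency ranges over a fixed compact interval. Suppose that a jump of the phase sensitivity function has a nonzero inner product $\kappa$ with a jump of the signal. Then the oscillator is phase locked for almost every frequency, and the logarithm of the locking period $q$ is typically of order $1/\epsilon$. When exactly one pair of jumps has $\kappa\ne0$, we determine the limit law. For a uniformly chosen frequency, $\epsilon\log q$ converges to an exponential distribution with rate $3|\kappa|/(4\pi^2)$, and the unlocked frequencies have Hausdorff dimension $1-3|\kappa|\epsilon/(8\pi^2)+o(\epsilon)$. These results hold for the original equations, without averaging.

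## I. INTRODUCTION

Many oscillators alternate smooth motion with abrupt events: a neuron is reset after a spike, a foot strikes the ground, a circuit is switched. Their inputs, such as square waves, sawtooth waves and synaptic currents, are often abrupt as well. A basic question is for which input frequencies the response is periodic, and with what period.

Shirasaka, Kurebayashi and Nakao [1] extended phase reduction to such hybrid oscillators (see also [2]). They showed that the phase sensitivity function $\mathbf Z$ solves an adjoint equation with jumps, and that these jumps change the character of injection locking. Their analysis uses averaging, which describes frequencies within $O(\epsilon)$ of a chosen resonance. It leaves the great majority of frequencies undecided.

For smooth systems the answer is classical. Locking occupies a small fraction of the parameters of analytic circle maps close to rotations [3], and quasiperiodicity has positive measure in general smooth families [4]. Locking at almost every parameter is usually associated with strong forcing, which produces critical [5] or discontinuous [6] circle maps.

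The closest earlier results concern circle homeomorphisms with *breaks*, that is, jumps of the derivative. Almost sure rationality of the rotation number was proved for one break by Khanin and Vul [7], and for classes of maps with several breaks by Khmelev [8]. Piecewise affine maps with two breaks were treated by Ghazouani [9] and in [10], and renormalization with several breaks is developed in [11]. These works concern one-dimensional maps with finitely many breaks. To our knowledge, the distribution of the locking period and the dimension of the unlocked set have not been determined in the limit of small breaks, even for one break.

In this study, we determine both for hybrid oscillators of arbitrary dimension in which one jump of $\mathbf Z$ interacts with one jump of the input. The answer depends only on the inner product of the two jumps. For any positive number of interacting pairs, including configurations whose contributions sum to zero, we prove locking at almost every frequency and find the order in $\epsilon$ of both quantities.

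Section II introduces the model, Sec. III states the results, and Sec. IV gives examples. Section V is a summary, and Appendices A–F contain the proofs.

## II. PERIODICALLY FORCED HYBRID LIMIT CYCLES

We use the model of [1]. The state consists of a discrete mode $I$ and a finite-dimensional vector $\mathbf X$. The vector follows a field $\mathbf F(I,\mathbf X)$ until it reaches a switching surface, where the mode changes and a reset map is applied. The fields, surfaces and resets are $C^\infty$. The resets need not be invertible.

Let $\chi:(I_0(\theta),\mathbf X_0(\theta))$ be a periodic solution. We scale time so that its period is $1$, with switchings at $0<\tau_1<\dots<\tau_{m_0}<1$, and assume the following.

- **(C1)** $\chi$ meets one switching surface at a time, transversally and at an interior point.
- **(C2)** Each state just after a reset has a neighborhood free of switching surfaces.
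- **(C3)** The monodromy matrix has the simple eigenvalue $1$, and its other eigenvalues lie strictly inside the unit circle.

The function $\mathbf Z$ is the periodic solution of the adjoint equation with $\mathbf Z\cdot\mathbf F=1$. At a switching with reset $\boldsymbol\Phi$, surface normal $\mathbf n$, and velocities $\mathbf F^-$ before and $\mathbf F^+$ after, it satisfies [1]

$$\mathbf Z(\tau_k-0)=\mathbf C_k^\dagger\mathbf Z(\tau_k+0),\qquad \mathbf C_k=D\boldsymbol\Phi+\frac{(\mathbf F^+-D\boldsymbol\Phi\,\mathbf F^-)\otimes\mathbf n}{\mathbf n\cdot\mathbf F^-}.\tag{1}$$

The forced system has the same switching rules and obeys

$$\dot{\mathbf X}=\mathbf F(I,\mathbf X)+\epsilon\,\mathbf p(I,\mathbf X,\phi),\qquad\dot\phi=s.\tag{2}$$

The frequency ratio $s$ ranges over a fixed compact interval $S\subset(0,\infty)$ of positive length. The waveform $\mathbf p$ is $1$-periodic in $\phi$. It may jump at finitely many phases $\phi_j$ modulo $1$, and it is $C^\infty$ up to the ends of the intervals between them.

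Put $z(\theta,\phi)=\mathbf Z(\theta)\cdot\mathbf p(I_0(\theta),\mathbf X_0(\theta),\phi)$ and

$$\kappa_{kj}=\big[z(\tau_k+0,\phi)-z(\tau_k-0,\phi)\big]_{\phi=\phi_j-0}^{\phi=\phi_j+0}.\tag{3}$$

We call $(k,j)$ a *corner* if $\kappa_{kj}\ne0$. For an input $\mathbf p(\phi)$, the number $\kappa_{kj}$ is the inner product of the jump of $\mathbf Z$ at $\tau_k$ with the jump of $\mathbf p$ at $\phi_j$. It does not depend on the unit of time.

## III. STATISTICS OF PHASE LOCKING

Constants $c,C>0$ and $\lambda\in(0,1)$ may depend on the oscillator, the waveform and $S$, but never on $\epsilon$. They may change from line to line. We write $|\cdot|$ for Lebesgue measure.

**Proposition 1.** *Assume (C1)–(C3). For small $\epsilon$ and $s\in S$, the return map of (2) to a section of $\chi$ has an invariant circle, and every orbit starting near $\chi$ is asymptotic to an orbit on it. The dynamics on the circle is conjugate to a homeomorphism with a lift $f_s$ such that:*

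*(P1) $f_s(x)-x-s$ and its Lipschitz constant in $(x,s)$ are $O(\epsilon)$.*

*(P2) $\log f_s'$ has bounded variation, and its derivative is the measure*

$$\nu_s=\epsilon\Big[\sum_{k,j}\kappa_{kj}\,\delta_{b_{kj}(s)}+m_s(x)\,dx\Big]+O(\epsilon^2).$$

*The error is measured in total variation, and $m_s$ has uniformly bounded supremum and variation.*

*(P3) $b_{kj}(s)-\phi_j+s\tau_k$ and its Lipschitz constant are $O(\epsilon)$.*

The rotation number $\rho(s)$ of $f_s$ is the mean number of forcing periods per oscillation. If $\rho(s)=p/q$ in lowest terms, every orbit starting near $\chi$ approaches a periodic orbit that makes $q$ oscillations in $p$ forcing periods. We then say that the oscillator is *locked* with period $q(s)=q$. If $\rho(s)$ is irrational, we set $q(s)=\infty$. Define

$$U_Q=\{s\in S:q(s)>Q\},\qquad U_\infty=\{s\in S:q(s)=\infty\},$$

$$\Lambda_+=\frac{3}{4\pi^2}\sum|\kappa_{kj}|,\qquad \Lambda_-=\frac{3}{4\pi^2}\max\Big\{0,\ 2\max|\kappa_{kj}|-\sum|\kappa_{kj}|\Big\}.$$

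We denote the Hausdorff and upper box dimensions by $\dim_H$ and $\dim_B$.

**Theorem 1.** *Assume (C1)–(C3). For every $\delta>0$, all sufficiently small $\epsilon>0$ and all $Q\ge1$,*

$$(1-\delta)\,Q^{-(\Lambda_++\delta)\epsilon}\le\frac{|U_Q|}{|S|}\le(1+\delta)\,Q^{-(\Lambda_--\delta)\epsilon},\tag{4}$$

$$1-\tfrac12(\Lambda_++\delta)\epsilon\le\dim_HU_\infty\le\dim_BU_\infty\le1-\tfrac12(\Lambda_--\delta)\epsilon.\tag{5}$$

*In particular, if there is exactly one corner, of size $\kappa$, then for every $t\ge0$*

$$\lim_{\epsilon\to0}\frac{|\{s\in S:\epsilon\log q(s)>t\}|}{|S|}=\exp\Big(-\frac{3|\kappa|}{4\pi^2}\,t\Big),\tag{6}$$

*and both dimensions of $U_\infty$ equal $1-3|\kappa|\epsilon/(8\pi^2)+o(\epsilon)$.*

For rectangular inputs the corners come in opposite pairs, so $\Lambda_-=0$. The next theorem shows that they nevertheless cannot cancel.

**Theorem 2.** *Assume (C1)–(C3) and that there is at least one corner. There are $c,C>0$ such that, for all sufficiently small $\epsilon>0$ and all $Q\ge1$,*

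$$|U_Q|\le CQ^{-c\epsilon},\qquad\dim_BU_\infty\le1-c\epsilon.$$

*In particular, the oscillator is locked for almost every $s\in S$.*

Together the theorems give a dichotomy for uniformly distributed $s$. With a corner, $\epsilon\log q$ stays away from $0$ and $\infty$ in probability. Without one, (4) shows that $\epsilon\log q\to\infty$ in probability.

The constant in (6) can be understood informally. With one corner, a locking interval of large period $M$ has width about $\epsilon|\kappa|/(8M^2)$. On average there are $6M/\pi^2$ reduced fractions of denominator $M$ per unit length. Unlocked frequencies should therefore be lost at the rate $3\epsilon|\kappa|/(4\pi^2)$ per unit of $\log M$. A similar count lies behind Hensley's dimension formula for bounded continued fractions [12]. The proof has to justify this picture for $M=e^{t/\epsilon}$ and beyond, where an expansion of $f_s^M$ in powers of $\epsilon$ is of no use.

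## IV. EXAMPLES

### A. Integrate-and-fire neuron

Consider $\dot v=A-v+\epsilon p(\phi)$ with $A>1$, threshold $1$ and reset value $0$. Let $p(\phi)=e^{-a\phi}$ on $[0,1)$, with $a>0$, be a periodically triggered synaptic current. Since $Z=1/(A-v)$, there is one corner, with

$$|\kappa|=\frac{1-e^{-a}}{A(A-1)}.$$

Thus (6) applies, and the median locking period is $\exp[(4\pi^2\log2+o(1))/(3|\kappa|\epsilon)]$. Such periods are far too long to appear in weak-forcing simulations.

### B. The oscillators of Ref. [1]

For the glued Stuart–Landau oscillator, the formulas of [1] show that the first component of $\mathbf Z$ jumps by $1/(2\pi)$ at each of the two switchings. One rectangular pulse of height $a$ per period in that component produces four corners, of sizes $\pm a/(2\pi)$, whose sum is zero. By Theorem 2, this system is locked at almost every frequency in $S$ when $\epsilon$ is small.

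The passive walker of [1] has four continuous variables and one noninvertible reset. A sawtooth ankle torque gives at most one corner. Hence (6) applies to any gait that satisfies (C1)–(C3) and whose sensitivity to this torque jumps at impact.

## V. SUMMARY

When the phase sensitivity function and a weak periodic input have interacting jumps, a stable transversal hybrid limit cycle locks at almost every frequency, typically with $\log q$ of order $1/\epsilon$. For one corner we obtained the limiting distribution of $\epsilon\log q$ and the first-order dimension of the unlocked set. For several corners we obtained the order of the rate but not its value. Proposition 2 below indicates that this value depends on the joint distribution of the corner positions, which remains to be determined.

## APPENDIX A: REDUCTION TO A CIRCLE MAP

We prove Proposition 1.

*The return map.* Take as section the hyperplane through $\mathbf X_0(0)$ orthogonal to $\mathbf Z(0)$. Let $y$ be the position on it relative to $\mathbf X_0(0)$, and let $x$ be the forcing phase. Write the return map as $\Pi=(\Pi^x,\Pi^y)$. For $\epsilon=0$ it has the form $(x+st_0(y),P_0(y))$, with $t_0(0)=1$ and $P_0(0)=0$.

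The vector $\mathbf Z(0)$ is the left eigenvector of the monodromy matrix for the eigenvalue $1$. Hence $Dt_0(0)=0$, and $DP_0(0)$ is the restriction of that matrix to the section. By (C3), $P_0$ is a $\lambda$-contraction of a small ball in a suitable norm.

Call the departure, the switchings and the return *events*, numbered $k=0,\dots,m_0+1$, and put $\tau_0=0$, $\tau_{m_0+1}=1$. Let $\xi_k$ be the forcing phase at event $k$. Prescribe the continuity interval of $\mathbf p$ containing each $\xi_k$. There are finitely many choices for $x\in[0,1]$.

For each choice, $\Pi$ and $\xi_k$ are obtained by composing resets and smooth flows, stopped at prescribed phases or transversal crossings. By the implicit function theorem they extend smoothly in $(x,y,s,\epsilon)$ near the closure of the set where that choice applies. At $\epsilon=0$ the extensions are the unperturbed maps. Each branch is therefore $O(\epsilon)$-close in $C^3$ to the unperturbed map. Since $\Pi$ and $\xi_k$ are continuous, they are $O(\epsilon)$-close to the unperturbed maps in Lipschitz norm.

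*The invariant circle.* A region $|y|\le C\epsilon$ absorbs the ball. In it, $\Pi^x-x-s$ is $O(\epsilon)$ in Lipschitz norm. Use the norm $|x|+B|s|$, with $B$ so large that $\lambda(1+1/B)<1$. A periodic graph $y=Y(x,s)$ in this region, with Lipschitz constant $l\le1$, is mapped to a graph with constant at most

$$(\lambda l+O(\epsilon))(1+1/B+O(\epsilon)).$$

Vertical distances to such graphs contract by $\lambda+O(\epsilon)$. Iteration from $Y=0$ therefore converges to an invariant graph, and all iterates are $O(\epsilon)$ in Lipschitz norm. The map $f_s(x)=\Pi^x(x,Y(x,s))$ satisfies (P1).

Any orbit in the ball satisfies $x_{n+1}=f_s(x_n)+O(\lambda_1^n)$ with a fixed $\lambda_1<1$. Since $f_s^{\pm1}$ have Lipschitz constants $1+O(\epsilon)$, the sequence $f_s^{-n}(x_n)$ has a limit $x_*$, and $x_n-f_s^n(x_*)\to0$.

Along each of the graphs, $\xi_k=x+s\tau_k+O(\epsilon)$ in Lipschitz norm. Thus the graph changes branch a bounded number of times. On the invariant graph, the solution $b_{kj}(s)$ of $\xi_k=\phi_j$ satisfies (P3).

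Along each graph, $D\Pi$ differs from $\mathrm{diag}(1,DP_0(0))$ by a function whose supremum and variation are $O(\epsilon)$. The slope of the image graph is

$$\frac{\partial_x\Pi^y+\partial_y\Pi^y\,Y'}{\partial_x\Pi^x+\partial_y\Pi^x\,Y'},$$

so its variation is at most $(\lambda+O(\epsilon))\operatorname{Var}Y'+O(\epsilon)$. By lower semicontinuity, $\operatorname{Var}Y'=O(\epsilon)$ for the invariant graph.

*The breaks.* Put $A(x)=\partial_x\Pi^x(x,Y(x,s))$. The product $\partial_y\Pi^x\,Y'$ has supremum and variation $O(\epsilon^2)$, and hence so does $\log f_s'-\log A$. Between changes of branch, $(\log A)'=\partial_x^2\Pi^x+O(\epsilon^2)$. This gives a density of the form required in (P2).

It remains to find the jumps of $A$. Let $\mathbf v=\mathbf F+\epsilon\mathbf p$. A delay in departure is equivalent to a displacement along $-\mathbf v$, so

$$A=\frac{\mathbf Z(0)\cdot\boldsymbol\Xi\,\mathbf v_{\rm start}}{\mathbf Z(0)\cdot\mathbf v_{\rm end}}.$$

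Here $\boldsymbol\Xi$ is the product of the fundamental matrices between events and the matrices (1) formed with $\mathbf v^\pm$. The fundamental matrices and event states are continuous in $x$ and $O(\epsilon)$-close to their unperturbed values. Only the values of $\epsilon\mathbf p$ at the events jump. Up to $O(\epsilon^2)$, we may therefore linearize in these values about $\chi$.

The matrix $\mathbf C_k'$ formed with $\mathbf F^\pm+\epsilon\mathbf p^\pm$ maps $\mathbf F^-+\epsilon\mathbf p^-$ to $\mathbf F^++\epsilon\mathbf p^+$. Its first-order contribution to $A$ is

$$\mathbf Z(\tau_k+0)\cdot(\mathbf C_k'-\mathbf C_k)\mathbf F^-=\epsilon\,\mathbf Z(\tau_k+0)\cdot(\mathbf p^+-\mathbf C_k\mathbf p^-)+O(\epsilon^2).$$

By (1), the leading term equals $\epsilon[z(\tau_k+0,\xi_k)-z(\tau_k-0,\xi_k)]$, which jumps by $\epsilon\kappa_{kj}$ at $b_{kj}(s)$.

Departure and return contribute $\epsilon z(0,x)-\epsilon z(0,f_s(x))$. Conjugation by a circle homeomorphism $\Psi$ with $\log\Psi'=\epsilon z(0,\cdot)+\text{const}$ and $\Psi(0)=0$ cancels the jumps of this expression. It preserves the other estimates, because $\Psi-\mathrm{id}$ is $O(\epsilon)$ in Lipschitz norm and $z(0,\cdot)$ is piecewise smooth. Rename the conjugated map $f_s$ and the transported points $b_{kj}$. ∎

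## APPENDIX B: CYLINDERS IN PARAMETER SPACE

Number the corners $1,\dots,d$ and write $\kappa_j$, $b_j$. Beyond each endpoint $s_e$ of $S$, put $f_s=f_{s_e}+s-s_e$ and keep $b_j$ constant. Then (P1) and (P2) hold for all real $s$, and for $s<s'$

$$b_j(s')\le b_j(s),\qquad c(s'-s)\le f_{s'}(b_j(s'))-f_s(b_j(s))\le2(s'-s).\tag{B1}$$

The function $\rho$ is continuous and nondecreasing. For rational $r$, we call $\rho^{-1}(r)$ the *tongue* of $r$. We write $\asymp$ for equality up to bounded positive factors, and $\|\cdot\|$ for the distance to the integers.

We use Denjoy's theorem and inequality in the following form [13, Ch. VI]. Let $f$ be the lift of a bi-Lipschitz circle homeomorphism with $\operatorname{Var}\log f'=V<\infty$ and irrational rotation number $\alpha$, with convergents $p_n/q_n$. Then $f(H(u))=H(u+\alpha)$ for the lift $H$ of a circle homeomorphism, and $e^{-V}\le(f^{q_n})'\le e^V$ almost everywhere. For our maps $V=O(\epsilon)$.

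Call $s$ *irrational* if $\alpha=\rho(s)$ is irrational. For such $s$ put $h=H^{-1}$, call $h(x)$ the *angle* of $x$, and let $\beta_j=h(b_j(s))$. With $\Delta_n=|q_n\alpha-p_n|$ we have

$$\frac1{2q_n}\le\Delta_{n-1}\le\frac1{q_n},\qquad\Delta_{n+2}\le\frac{\Delta_n}2,\qquad q_{n+2}\ge2q_n.$$

Any $q_n$ consecutive points of a rotation orbit lie within $1/q_n$ of the respective points of an equally spaced grid. By Denjoy's inequality, shifting an interval by the angle $\pm\Delta_n$ changes its length by a factor $e^{O(\epsilon)}$.

Fix $n$, write $q=q_n$, and define

$$g(u)=H(u+1/q)-H(u),\qquad w=w_n(s)=\Big(q\int_0^1\frac{du}{g(u)}\Big)^{-1}.$$

Shifts by $\Delta_{n-1}$ show that $g(u')\asymp g(u)$ when $u'-u=O(1/q)$. Consequently $\sum_{i=1}^q1/g(u+i\alpha)\asymp1/w$. An interval of angular length $\Delta_k$ contains two adjacent intervals of angular length $\Delta_{k+2}$, whose lengths are nearly equal. Iterating this gives

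$$|H(u\pm1/q_{n+r})-H(u)|\le C\lambda^rg(u).\tag{B2}$$

Let $E(l)=\int_0^1 l\,[H(u+l)-H(u)]^{-1}du$. Convexity gives $E\ge1$ and $E(ml)\le E(l)$ for positive integers $m$. Taking $m=\lfloor l'/l\rfloor$ yields $E(l')\le2E(l)$ for $l'\ge l$. Since $q_n^2w_n=1/E(1/q_n)$,

$$q_n^2w_n\le1,\qquad q_{n'}^2w_{n'}\le2q_n^2w_n\quad(n'\ge n).\tag{B3}$$

We compare different parameters by a standard telescoping argument (cf. [14]). Let $f$ be any map of the family, and let $x_i=f(x_{i-1})+\sigma_i$ with all $\sigma_i$ of one sign. Suppose that $x_0$ and $f^{-k}(x_k)$ lie in an interval $J$ whose first $k$ images cover the circle with bounded multiplicity. The points $f^{-i}(x_i)$ are monotone in $i$, and $f^i$ has distortion $1+O(\epsilon)$ on $J$. Hence

$$f^{-k}(x_k)-x_0=(1+O(\epsilon))\sum_{i=1}^k\sigma_i\frac{|J|}{|f^iJ|}.\tag{B4}$$

In particular, let $f=f_s$, $q\le k\le2q$ and $|\sigma_i|\asymp\sigma$. If $f^{-k}(x_k)$ is within angle $1/q$ of $x_0$, then

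$$|f^{-k}(x_k)-x_0|\asymp g(h(x_0))\,\sigma/w.\tag{B5}$$

Write $p=p_n$, $\hat p=p_n+p_{n-1}$ and $\hat q=q_n+q_{n-1}$. The *cylinder of level $n$* containing $s$ is the interval $G$ on which $\rho$ lies strictly between $p/q$ and $\hat p/\hat q$. We put $q_G=q$ and call the tongue of $p/q$ the *own tongue* of $G$. Cylinders of level $0$ cover everything except the integer tongues. The cylinders of level $n+1$ in $G$ cover it except for some of their own tongues.

**Lemma 1.** *Let $s$ be an irrational parameter in a cylinder $G$ of level $n$.*

*(a) For $s'\in\overline G$, all $x$ and $k\ge1$,*

$$|h(f_{s'}^kx)-h(x)-k\alpha|\le\lceil k/q\rceil/q.$$

*Moreover, $|h(b_j(s'))-\beta_j|\le\sup_x|h(f_{s'}x)-h(x)-\alpha|$.*

*(b) $|G|\asymp w_n(s)$. Hence $|G|\le Cq_G^{-2}$, and $|G'|\le C(q_G/q_{G'})^2|G|$ for cylinders $G'\subset G$.*

*(c) The own tongue of $G$ has length at most $C\epsilon|G|$.*

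*Proof.* (a) Let $s'\ge s$; the other case is symmetric. The deviation $h(f_{s'}^kx)-h(x)-k\alpha$ is nonnegative and nondecreasing in $k$. If $\tilde p/\tilde q$ is the larger endpoint fraction, then $f_{s'}^{\tilde q}x\le x+\tilde p$. The deviation at time $\tilde q\ge q$ is thus at most $\tilde p-\tilde q\alpha\le1/q$. Concatenating blocks of $q$ steps gives the first claim. For the second, (B1) gives $h(b_j(s'))\le\beta_j$ and $h(f_{s'}b_j(s'))\ge\beta_j+\alpha$.

(b) Part (a) and (B5) give $|s'-s|\le Cw$ on $G$. For the converse, note that $|q\alpha-p|+|\hat q\alpha-\hat p|=\Delta_{n-1}$. For one endpoint fraction $\tilde p/\tilde q$, the map $T=f_s^{\tilde q}-\tilde p$ therefore shifts angles by between $1/(4q)$ and $1/q$. As $T'\asymp1$, we have $|T^{-1}x-x|\asymp g(h(x))$ for all $x$. Apply (B5) to a periodic orbit at the corresponding endpoint $s'$ of $G$. This gives $|s'-s|\asymp w$. The remaining claims follow from (B3).

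(c) Let $T=f_s^q-p$, and let $s$ tend through irrational parameters to the endpoint $s_e$ of $G$ at which $\rho=p/q$. Take a periodic point $x_0$ of $f_{s_e}$. The displacements under $T$ of the points $f_s^ix_0$, $0\le i<q$, tend to zero. Every point of the circle is within angle $2/q$ of one of them. Also $T'=1+O(\epsilon)$ and $g\ge cw\ge c|G|$. For $s$ close enough to $s_e$ it follows that

$$|T^{-1}x-x|\le C\epsilon\,g(h(x))\quad\text{for all }x.$$

For any $s'$ in the tongue, (B5) applied to a periodic orbit of $f_{s'}$ now gives $|s'-s|\le C\epsilon w$. ∎

Summing (b) over the next partial quotient shows that, for $A\ge1$, the cylinders $G'\subset G$ of level $n+1$ satisfy

$$\sum_{q_{G'}>Aq_G}|G'|\le C|G|/A.\tag{B6}$$

## APPENDIX C: WIDTHS OF TONGUES

Let $R=\lfloor(\log1/\epsilon)^{1/2}\rfloor$. An irrational $s$ is *regular at level $n$* if $n\ge R$ and $q_{n+R}\le\epsilon^{-1/2}q_{n-R}$. Let $B_2$ be the periodic function equal to $t^2-t+1/6$ on $[0,1]$. For $\mathbf y\in(\mathbb R/\mathbb Z)^d$ put

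$$D_{\mathbf y}(t)=-\frac12\sum_j\kappa_jB_2(t-y_j),\qquad W(\mathbf y)=\max D_{\mathbf y}-\min D_{\mathbf y}.$$

Thus $D_{\mathbf y}''=\sum_j\kappa_j(\delta_{y_j}-1)$.

**Proposition 2.** *Fix $K$. Let $s\in G$ be regular at the level $n$ of $G$. If the reduced fraction $P/M$ lies strictly between $p/q$ and $\hat p/\hat q$, and $M\le Kq$, then*

$$\frac{|\rho^{-1}(P/M)|}{|G|}=\epsilon\,\frac{q\hat q}{M^2}\,\big[W(M\beta_1,\dots,M\beta_d)+o(1)\big].$$

*The error tends to zero with $\epsilon$, uniformly in $n$, $s$ and $P/M$.*

*Proof.* Constants in this proof may depend on $K$.

*Step 1: the conjugacy is locally almost affine.* Divide a window of angular length $O(1/q_{n-R})$ into pieces of angular length $\Delta_{n+R-1}=o(1/q)$. There are $O(\epsilon^{-1/2})$ pieces, so their lengths agree up to a factor $1+O(\epsilon^{1/2})$. For $u,u',u''$ in such a window with $u''-u'=O(1/q)$, we obtain

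$$H(u'')-H(u')=g(u)\,[q(u''-u')+o(1)].\tag{C4}$$

In particular, $g$ is constant on the window up to a factor $1+o(1)$. The sum of $1/g$ over $q_{n-R}$ consecutive orbit points is therefore $(1+o(1))q_{n-R}\int1/g$. Since $q_{n-R}=o(q)$,

$$\sum_{i=1}^k\frac1{g(u+i\alpha)}=\frac{k/q+o(1)}w\qquad(k=O(q)).\tag{C5}$$

*Step 2: nearby maps are almost rotations.* Let $s'\in\overline G$. By Lemma 1(a), we may apply (B4) with $f=f_s$ on an interval of angular length $O(1/q)$. Together with (C4), (C5) and $|s'-s|=O(w)$, this gives

$$h(f_{s'}^kx)=h(x)+k\alpha'+o(1/q),\qquad\alpha'=\alpha+\frac{s'-s}{q^2w},\tag{C6}$$

for all $x$ and $k=O(q)$. Lemma 1(a) then gives $h(b_j(s'))=\beta_j+o(1/q)$. Applying (C6) to periodic points at the two endpoints of $G$ yields

$$|G|=(1+o(1))\,\frac{q^2w}{q\hat q}.\tag{C7}$$

Now fix $s'$ in the tongue of $P/M$. Applying (C6) to a periodic point shows that $\alpha'$ may be replaced there by $P/M$.

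*Step 3: the displacement.* Write $f=f_{s'}$ and $T=f^M-P$. Choose a periodic orbit and a gap $J=(x_0,x_1)$ between adjacent points of it. The intervals $f^iJ$, $0\le i<M$, tile the circle. By (C6), $J$ has angular length $(1+o(1))/M$. By (C4), the affine coordinate on $J$ is

$$t=(x-x_0)/|J|=M(h(x)-h(x_0))+o(1).$$

The derivative of $\log T'$ on $J$ is the sum of the pullbacks of $\nu_{s'}$ by the maps $f^i$. By (C6), corner $j$ pulls back to a point $t_j=M(\beta_j-h(x_0))+o(1)$ modulo $1$. The density $m_{s'}$ pulls back, in the coordinate $t$, to

$$\sum_{i<M}m_{s'}(f^ix)\,|f^iJ|+O(\epsilon)=\int_0^1m_{s'}+o(1)=-\sum_j\kappa_j+o(1).$$

The first equality holds because $m_{s'}$ has bounded variation and the mesh is $O(\lambda^n)$, by (B2) from level $0$. The second holds because $\nu_{s'}$ has total mass zero.

The function $(Tx-x)/|J|$ vanishes at $t=0,1$, and its derivative in $t$ is $\log T'+O(\epsilon^2)$. Integrating twice gives

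$$Tx-x=\epsilon|J|\,\big[D(Mh(x))-D(Mh(x_0))+o(1)\big],\tag{C8}$$

where $D=D_{(M\beta_1,\dots,M\beta_d)}$. A corner at an endpoint of $J$ causes no difficulty, since the Dirichlet Green function is continuous and vanishes there. By (C6), $Mh(x_0)$ is the same modulo $1$ for all gaps, up to $o(1)$. Thus (C8) holds on the whole circle with one constant $D(Mh(x_0))$.

*Step 4: the width.* For each $x$, there is a unique $\sigma(x)$ with $f_{\sigma(x)}^Mx=x+P$, and the tongue is the range of $\sigma$. Apply (B4) with base map $f_{s'}$ on the interval of angular radius $1/q$ around $x$. Equations (C4)–(C6) give

$$T^{-1}x-x=(1+o(1))\,(\sigma(x)-s')\,g(h(x))\,\frac M{qw}.$$

Also $T^{-1}x-x=-(1+O(\epsilon))(Tx-x)$ and $|J|=(1+o(1))\,g(h(x))\,q/M$. Hence

$$\sigma(x)-s'=-\epsilon\,\frac{q^2w}{M^2}\big[D(Mh(x))-\text{const}+o(1)\big].$$

Taking the oscillation and using (C7) completes the proof. ∎

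## APPENDIX D: PROOF OF THEOREM 1

Given $\delta$, we choose $K$ large and then $\epsilon$ small. Constants $C$ in this appendix do not depend on $K$.

*Loss in one generation.* The *children* of $G$ are the maximal cylinders $G'\subset G$ with $q_{G'}>Kq_G$. The rest of $G$ consists of all its tongues with denominator at most $Kq_G$, together with own tongues of children. Let $\ell(G)$ be the relative measure of this rest. Each level removes a fraction $O(\epsilon)$ by Lemma 1(c), and at most $O(\log K)$ levels are involved. Therefore

$$\ell(G)\le C\epsilon\log K.\tag{D1}$$

The reduced fractions between $p/q$ and $\hat p/\hat q$ are $(ap+\hat a\hat p)/(aq+\hat a\hat q)$, with $a,\hat a$ positive and coprime. Coprime pairs have density $6/\pi^2$, and $q\le\hat q\le2q$. The number of these fractions with denominator at most $tq$ is thus $3t^2q/(\pi^2\hat q)+O(t\log2t)$. Partial summation gives

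$$\sum_{P/M:\ M\le Kq}\frac{q\hat q}{M^2}=\frac6{\pi^2}\log K+O(1).$$

The function $B_2/2$ has oscillation $1/8$, so $\Lambda_-\le6W/\pi^2\le\Lambda_+$. The own tongues of children have total length at most $C\epsilon|G|$. Call $G$ *regular* if it contains a parameter that is regular at its level. For such $G$, Proposition 2 gives

$$\Lambda_-\log K-C\le\ell(G)/\epsilon\le\Lambda_+\log K+C.\tag{D2}$$

We also need the following bound on the children $G'$ of any $G$:

$$\sum_{q_{G'}>AKq_G}|G'|\le C|G|/A\qquad(A\ge1).\tag{D3}$$

By (B6), each cylinder $G''\subset G$ with $q_{G''}\le Kq_G$ contributes at most $C|G''|q_{G''}/(AKq_G)$ through its cylinders of the next level. Over the cylinders $G''$ containing a given point, the numbers $q_{G''}$ sum to at most $4Kq_G$. This proves (D3).

*Iteration.* Let $S'$ be either $S$ or its $\delta$-neighborhood. Generation $0$ consists of those children of level-$0$ cylinders that lie in $S'$. Its total length is $|S'|+O(K^{-2}+\epsilon\log K)$. On infinite chains $G_0\supset G_1\supset\cdots$ of successive children, define a finite measure by

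$$\mathbb P(G_i)=|G_i|\prod_{l<i}(1-\ell(G_l))^{-1}.$$

These masses are consistent by the definition of $\ell$. Let $\tau$ be the first index with $q_{G_\tau}>Q$, and let $E_Q$ be the union of all the cylinders $G_\tau$. Then $\tau\log K\le\log Q$, and

$$|E_Q|=\int e^{-L}\,d\mathbb P,\qquad L=-\sum_{i<\tau}\log(1-\ell(G_i)).$$

A cylinder of level $n\ge R$ is regular if $q_n\le\epsilon^{-1/4}q_{n-R}$, as one sees by taking all later partial quotients equal to $1$. Along any chain, the sum of $\log(q_n/q_{n-R})$ over the levels $n\ge R$ with $q_n\le Q$ is at most $R\log Q$. So at most $R+4R\log Q/\log(1/\epsilon)$ of $G_0,\dots,G_{\tau-1}$ are irregular. Since $\epsilon R\to0$ and $R/\log(1/\epsilon)\to0$, (D1) and (D2) give, for every chain and every $Q$,

$$(\Lambda_--\delta)\epsilon\tau\log K-\delta\epsilon\log Q-\delta\ \le\ L\ \le\ (\Lambda_++2\delta)\epsilon\log Q+\delta.\tag{D4}$$

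*Lower bounds.* Take $S'=S$. Then $E_Q\subset U_Q$, so (D4) gives the lower bound in (4), because $\delta$ is arbitrary.

Each chain shrinks to an irrational parameter, so $\mathbb P$ defines a nonzero measure on $U_\infty$. Let $J$ be an interval of length $Q^{-2}$. By Lemma 1(b), the cylinders $G_\tau$ meeting $J$ have total length at most $C|J|$. By (D4),

$$\mathbb P(J)\le C|J|^{1-(\Lambda_++2\delta)\epsilon/2}.$$

The mass distribution principle gives the lower bound in (5).

*Upper bounds.* These are trivial if $\Lambda_-=0$, so assume $\delta<\Lambda_-$. Take $S'$ to be the $\delta$-neighborhood of $S$. By (D3),

$$\int(q_{G_i}/K^{i+1})^{1/2}\,d\mathbb P\le C^{i+2}.$$

Apply Markov's inequality with the largest $i$ such that $(i+1)\log K<(1-\delta)\log Q$. For large $K$, it shows that

$$\mathbb P\{(\tau+1)\log K<(1-\delta)\log Q\}\le C\,C^{\log Q/\log K}Q^{-\delta/2}\le CQ^{-\delta/4}.$$

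With (D4), this yields

$$|E_Q|\le(1+C\delta)\,|S|\,Q^{-(\Lambda_--C\delta)\epsilon}+CQ^{-\delta/4}.$$

For $Q\ge K$, a point of $U_Q\setminus E_{Q/K}$ was removed from a cylinder $G$ with $Kq_G\le Q$. Its denominator exceeds $Q$, so it lies in the own tongue of a child that belongs to $E_{Q/K}$. Thus $|U_Q|\le(1+C\epsilon)|E_{Q/K}|$.

This proves the upper bound in (4) for $Q\ge Q_0(\delta,K)$, where the term $CQ^{-\delta/4}$ can be absorbed. For $Q<Q_0$ and small $\epsilon$, the bound follows from $|U_Q|\le|S|$.

Finally, $U_Q$ is a union of $O(Q^2)$ intervals. If $|U_Q|\le CQ^{-\gamma}$ for all $Q$, then $U_Q$ is covered by $O(Q^2)$ intervals of length $Q^{-2-\gamma}$. Hence

$$\dim_BU_\infty\le\frac2{2+\gamma},\tag{D5}$$

which gives the upper bound in (5). Equation (6) follows from (4) with $Q=e^{t/\epsilon}$. ∎

## APPENDIX E: NEAR COINCIDENCES OF CORNER ORBITS

Opposite corners cancel when they lie on the same orbit. We show that this rarely happens, even approximately. For an irrational $s$, call a level $n\ge1$ *close* if

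$$\|\beta_1+k\alpha-\beta_j\|\le1/q_{n+r}\quad\text{for some }j\ne1\text{ and }|k|\le q_n.$$

Call a cylinder of level $N$ *exceptional* if it contains an irrational $s$ with at least $N/4$ close levels $n\le N-r$.

**Lemma 2.** *For a suitable $r$ independent of $\epsilon$, the exceptional cylinders of level $N$ meet $S$ in measure at most $C\lambda^N$.*

*Proof.* For $l>i$, let $\mathcal B(i,l)$ be the union of the level-$l$ cylinders containing an irrational $s$ for which

$$|\beta_j+k\alpha-m-\beta_{j'}|\le1/q_l\tag{E1}$$

for some $j\ne j'$, $m\in\mathbb Z$ and $q_i\le k<q_{i+1}$. We first show that, for every cylinder $G$ of level $i$,

$$|\mathcal B(i,l)\cap G|\le C\lambda^{l-i}|G|.\tag{E2}$$

Put $t=\lambda^{l-i}$, with $\lambda\ge1/2$ as in (B2), and $A=t^{-1/3}$. By (B6), discarding measure $C|G|/A$ allows us to assume $k\le Aq_i$. By (B1), the continuous function

$$s'\mapsto f_{s'}^k(b_j(s'))-m-b_{j'}(s')\tag{E3}$$

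is strictly increasing.

Suppose that (E1) holds at $s$. Take $s'=s\pm C't|G|$ with $C'$ large, and consider the sequence $x_0=b_j(s)$, $x_a=f_{s'}^a(b_j(s'))$ for $a\ge1$. Its increments relative to $f_s$ have one sign and size comparable to $|s'-s|$. By (B5) and (B2), its angular deviation from the $f_s$-orbit exceeds $1/q_l$ after $q_i$ steps. The deviation cannot decrease afterwards. Since $b_{j'}$ is nonincreasing, (E3) has a zero within $C't|G|$ of $s$.

By Lemma 1(a), a zero in $\overline G$ forces $|\beta_j+k\alpha-m-\beta_{j'}|\le(A+3)/q_i$ at any fixed irrational reference parameter of $G$. Each block of $q_i$ consecutive values of $k$ contains $O(A)$ such pairs $(k,m)$. There are therefore $O(A^2)$ zeros in $\overline G$.

Level-$l$ cylinders in $G$ have length $O(t|G|)$. So the remaining part of $\mathcal B(i,l)\cap G$ lies within $O(t|G|)$ of these zeros or of the endpoints of $G$. The total relative measure is $O(1/A+A^2t)=O(t^{1/3})$. This is (E2) with a new $\lambda$.

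Now consider an exceptional cylinder. If some level $n\ge N/8$ is close with $k=0$, then (B2) gives $\|b_1-b_j\|\le C\lambda^{N/8}$ throughout the cylinder. By (P3), on $S$ the function $b_1-b_j$ either is monotone with slope bounded away from zero, or stays away from the integers. These cylinders therefore meet $S$ in exponentially small measure.

Otherwise, at least $N/8$ levels are close with $k\ne0$. Each lies in an interval $[i,l)\subset[0,N)$, with $l-i\ge r$, such that the cylinder is contained in $\mathcal B(i,l)$. From these intervals we can select a disjoint family of total length at least $N/16$.

Choose $r$ so large that the factor in (E2) is at most $\lambda^{(l-i)/2}$. For a fixed disjoint family, successive applications of (E2) bound the measure of $S\cap\bigcap\mathcal B(i,l)$ by $C\prod\lambda^{(l-i)/2}$. The sum over all such families is at most

$$C\lambda^{N/64}\Big(1+\sum_{a\ge r}\lambda^{a/4}\Big)^N,$$

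which decays exponentially if $r$ is large enough. ∎

## APPENDIX F: PROOF OF THEOREM 2

Let $N=\lfloor\log Q/\log100\rfloor$. If $N<20R$, then $Q^\epsilon$ is bounded and the measure estimate is trivial. Assume $N\ge20R$, and consider only the level-$0$ cylinders whose closures, together with their own tongues, meet $S$. Their number is bounded.

*Discarding large denominators.* The set $U_Q$ is covered by the cylinders of level $N$ and the own tongues of cylinders of level $n\le N$ with $q_n>Q$. The denominator $q_n$ is at least the product of the partial quotients, and $\sum a^{-3/2}<3$. Hence the sum of $q_G^{-3/2}$ over level $n$ is at most $C3^n$.

By Lemma 1, the cylinders of level at most $N$ with $q_G>100^N$, together with their own tongues, have total length $O(0.3^N)$. We discard them, and also the exceptional cylinders of Lemma 2.

Choose an irrational $s$ in each remaining cylinder of level $N$. Then $\log q_N\le5N$. Among the levels $R\le n\le N-R$:

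- fewer than $N/4$ are close;
- at most $N/8$ have $q_{n+r}>e^{40r}q_n$, because $\sum\log(q_{n+r}/q_n)\le5rN$;
- at most $20RN/\log(1/\epsilon)=o(N)$ are levels at which $s$ is not regular, by the same argument.

For small $\epsilon$, at least $N/2$ levels have none of these defects. Fix such a level $n$, and let $G$ be the level-$n$ cylinder containing $s$.

*Finding a wide tongue.* Put $\eta=e^{-40r}/3$. For each $j\ne1$ we claim that some $M_j\in\{q,\hat q\}$ satisfies $\|M_j(\beta_j-\beta_1)\|\ge\eta$.

Otherwise, with $\beta=\beta_j-\beta_1$, we have $q\beta\equiv v$ and $\hat q\beta\equiv\hat v$ modulo $1$, where $|v|,|\hat v|<\eta$. Then $k=\hat qv-q\hat v$ is an integer with $|k|\le q$. Since $\hat pq-p\hat q=\pm1$,

$$\pm\beta-k\alpha\equiv(\hat p-\hat q\alpha)v-(p-q\alpha)\hat v\pmod1.$$

The right side has modulus at most $\eta/q\le1/q_{n+r}$. So level $n$ is close, a contradiction.

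Write $e(t)=e^{2\pi it}$. The trigonometric polynomial

$$e\big((q+\hat q)u\big)\prod_{j\ne1}\big[e(M_ju)-e(M_j\beta_j)\big]$$

vanishes at $\beta_2,\dots,\beta_d$ and has modulus at least $(4\eta)^{d-1}$ at $\beta_1$. It is a sum of $2^{d-1}$ terms with coefficients of modulus one and frequencies $aq+\hat a\hat q$, where $1\le a,\hat a\le d$. Integrating it against $\sum\kappa_j\delta_{\beta_j}$ shows that one of these frequencies satisfies

$$\Big|\sum_j\kappa_j\,e\big((aq+\hat a\hat q)\beta_j\big)\Big|\ge(2\eta)^{d-1}|\kappa_1|.$$

Let $P/M$ be $(ap+\hat a\hat p)/(aq+\hat a\hat q)$ in lowest terms. The frequency equals $lM$, with $l=\gcd(a,\hat a)\le d$. The left side is $4\pi^2l^2$ times the modulus of the $l$th Fourier coefficient of $D_{(M\beta_1,\dots,M\beta_d)}$. Therefore $W(M\beta_1,\dots,M\beta_d)\ge c$.

By Proposition 2, $G$ contains a tongue of denominator at most $3dq_G$ and length at least $c\epsilon|G|$. Call a cylinder with this property *porous*.

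*Counting.* Choose a constant $K_0$ such that $q_{n+K_0}\ge3dq_n$ always holds. In a porous cylinder $G$ of level $n$, the cylinders of level $n+K_0$ have total length at most $(1-c\epsilon)|G|$.

For a cylinder $G'$ of level $N$, let $n_a(G')$ count its porous ancestors at levels $n\le N-K_0$ with $n\equiv a\pmod{K_0}$. Induction in steps of $K_0$ gives

$$\sum_{G'}|G'|\,(1-c\epsilon)^{-n_a(G')}\le C$$

for each residue $a$. For small $\epsilon$ we have $R\ge K_0$, so every remaining cylinder has $n_a(G')\ge N/(2K_0)$ for some $a$. Consequently

$$|U_Q|\le C\big[0.3^N+\lambda^N+(1-c\epsilon)^{N/(2K_0)}\big]\le CQ^{-c'\epsilon}.$$

The dimension bound follows from (D5). ∎
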